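\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\di}{d_{\mathrm{ind}}}
\newcommand{\dc}{d_{\mathrm{cls}}}
\newcommand{\ind}{(\mathrm{ind})}
\newcommand{\cls}{(\mathrm{cls})}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mnw}{\widehat{m}_{\mathrm{nw}}}
\newcommand{\mll}{\widehat{m}_{\mathrm{LL}}}
\newcommand{\Bnw}{B_{\mathrm{nw}}}
\newcommand{\Bll}{B_{\mathrm{LL}}}

\begin{document}

\title[Asymptotic normality under cluster sampling]{A Short Proof of Asymptotic Normality for Kernel Regression under Cluster Sampling}
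\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the central limit theorem of Shimizu (2024) for the Nadaraya-Watson and local linear estimators, with growing and unequal cluster sizes and cluster-level regressors. One application of H\"older's inequality bounds a Lyapunov moment of each cluster's contribution by the first and third moments of its total kernel weight. The argument then proceeds as for independent data. It uses $2+\delta$ error moments instead of at least eight, and it dispenses with three of the original rate conditions. For kernels with unbounded support, we supply a tail condition that the original statement omits, and we show by example that the statement can fail without it.
\end{abstract}

\maketitle

\section{\textbf{Introduction}}

When data come in large clusters, several members of one cluster can fall in the same kernel window, and their dependence affects the precision of a kernel regression. The main theorem of \citet{shimizu} quantifies this effect. The Nadaraya-Watson estimator (Theorem 5 there) and the local linear estimator (Theorem 9 there) are asymptotically normal with the usual rate and bias, but the limiting variance has a second term, which comes from the within-cluster covariance.

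The original proof separates the noise from the regression function and expands several families of kernel sums one at a time. It draws on six technical lemmas, parts of which also serve other results. It then verifies the Lindeberg condition by showing that rescaled summands are uniformly integrable and transferring that property to cluster sums with a lemma of \citet{hansenlee}. This step measures a cluster by its full size, although only a few of its members lie in the window.

We measure a cluster by its total kernel weight instead. For weights $K_j\geq0$, responses $Y_j$, and $q>2$, put $S=\sum_jK_j$ and $Z=\sum_jK_jY_j$. H\"older's inequality gives
\begin{equation}\label{eq:idea}
|Z|^{3-2/q}\leq SZ^2+\sum_jK_j|Y_j|^q.
\end{equation}
The exponent on the left exceeds two, as Lyapunov's theorem requires. On the right, the first term involves only second moments of the responses, so its expectation is at most a constant times $\E[S^3]$. The second term involves one observation at a time. No uniform integrability argument or limit theory for clustered data is needed.

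Two further economies shorten the proof. We treat the numerator of the estimator as a single sum, with one mean and one variance to compute. We also deduce the local linear theorem from the Nadaraya-Watson theorem, without a second bias expansion. The only limit theorems used are those of Lyapunov and Slutsky.

\subsection*{Related literature}

The model and the limit distributions are those of \citet{shimizu}, who builds on the theory for heterogeneous clusters in \citet{djogbenou} and \citet{hansenlee}. That paper also studies conditional moments, uniform convergence, bandwidth selection, and variance estimation, which we do not revisit.

\citet{zhangwang} prove asymptotic normality of the local linear estimator for functional data with independent scalar design points, also with a covariance term in the variance. Applying Lyapunov's theorem to subject-level sums, and sorting the terms of a cube by their number of distinct indices, are familiar from that literature. Here the cube involves only kernel weights, and \eqref{eq:idea} removes the need for third moments of the errors.

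The closest later work is \citet{noack}, on regression discontinuity designs with a scalar running variable. They cover cluster sizes and covariance structures outside the present model. Their limit theorem is conditional on the regressors. It assumes that the largest cluster weight is negligible and that a higher error moment is bounded given \emph{all} regressors in the cluster, which the model of \citet{shimizu} does not assume. Reaching an explicit limit by that route also requires convergence of the random conditional variance. Our argument is unconditional and needs none of these three ingredients.

The bias calculation and the fact that a local linear fit reproduces affine functions are standard; see \citet{ruppertwand} and \citet{fangijbels}. Our contribution is the use of \eqref{eq:idea} and the shorter proof it permits.

\medskip

Section \ref{sec:model} describes the model. Sections \ref{sec:nw} and \ref{sec:ll} state the two theorems, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:main} and \ref{app:lemmas} contain the complete proofs. Appendix \ref{app:discussion} compares our assumptions with the original ones.

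\section{\textbf{Cluster sampling}}\label{sec:model}

The sample consists of pairs $(Y_{gj},X_{gj})\in\R\times\R^d$, where $g=1,\dots,G$ indexes clusters and $j=1,\dots,n_g$ indexes their members. The sizes $n_g$ are nonrandom, may vary with the sample size, and sum to $n$. A regressor $X_{gj}=(X_{gj}^{\ind},X_g^{\cls})$ has $\di\geq1$ individual-level coordinates and $\dc=d-\di\geq0$ coordinates shared by the cluster. With $\bX_g=(X_{g1},\dots,X_{gn_g})$, the model is
\begin{gather}
Y_{gj}=m(X_{gj})+e_{gj},\qquad \E[e_{gj}\mid\bX_g]=0,\qquad \E[e_{gj}^2\mid\bX_g]=\sigma^2(X_{gj}),\label{eq:model}\\
\E[e_{gj}e_{g\ell}\mid\bX_g]=\gamma\bigl(X_{gj}^{\ind},X_{g\ell}^{\ind};X_g^{\cls}\bigr)\quad\text{for }j\neq\ell.\label{eq:cov}
\end{gather}
The function $\gamma$ is written $\sigma(\cdot,\cdot\,;\cdot)$ in \citet{shimizu}. Throughout, $C$ is a finite constant that may change from line to line and does not depend on $n$, $g$, or $j$.

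\begin{assumption}\label{assu:dgp}
The clusters are mutually independent and satisfy \eqref{eq:model}--\eqref{eq:cov}. For $s=1,2,3$ and distinct $j_1,\dots,j_s\leq n_g$, the vector $(X_{gj_1}^{\ind},\dots,X_{gj_s}^{\ind};X_g^{\cls})$ has Lebesgue density $f_s$. The functions $m,\sigma^2,\gamma,f_1,f_2,f_3$ are fixed, and we write $f=f_1$.
\end{assumption}

Fix a point $x=(x^{\ind},x^{\cls})$ and a closed cube $\cN$ of positive side length centered at $x$. Let $\cN_s$ be the set of $(u_1,\dots,u_s;v)$ such that every $(u_i,v)$ lies in $\cN$.

\begin{assumption}\label{assu:local}\leavevmode
\begin{enumerate}
\item[(i)] $f(x)>0$. On $\cN$, $\sigma^2$ is continuous, $f$ is continuously differentiable, and $m$ is twice continuously differentiable.
\item[(ii)] $f_2$ and $\gamma$ are continuous on $\cN_2$, and $f_3$ is bounded on $\cN_3$.
\item[(iii)] For some $q>2$, $\E[|e_{gj}|^q\mid X_{gj}]\leq C$ on the event $\{X_{gj}\in\cN\}$.
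\end{enumerate}
\end{assumption}

\section{\textbf{Nadaraya-Watson estimator}}\label{sec:nw}

\begin{defn}\label{def:kernel}
A \emph{kernel} is a product $K(t)=\prod_{i=1}^dk(t^{(i)})$, where $k$ is a bounded, symmetric probability density on $\R$ with a finite fourth moment. We write $\kappa_2=\int u^2k(u)\,\mathrm{d}u$ and $R_k=\int k(u)^2\,\mathrm{d}u$.
\end{defn}

For a bandwidth $h>0$, the Nadaraya-Watson estimator is\footnote{Set either estimator to zero when it is undefined. The proofs show that this event has probability tending to zero.}
\[
\mnw(x)=\frac{\sum_{g,j}K\bigl((X_{gj}-x)/h\bigr)Y_{gj}}{\sum_{g,j}K\bigl((X_{gj}-x)/h\bigr)}.
\]

\begin{assumption}\label{assu:rates}
As $n\to\infty$, we have $h\to0$, $nh^d\to\infty$, $nh^{d+4}=O(1)$,
\[
\Bigl(\max_{g\leq G}n_g\Bigr)h^{\di}=O(1),\qquad\text{and}\qquad \frac{h^{\di}}{n}\sum_{g=1}^Gn_g^2\to\lambda\in[0,\infty).
\]
\end{assumption}

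\begin{rem}
Assumptions \ref{assu:dgp}--\ref{assu:rates} follow from Assumptions 1--5 of \citet{shimizu}: shrink the neighborhood there to a closed cube and take $q=2r$. We do not use that paper's rate conditions (10), (11), and (13), or its assumptions on the joint density of four observations.
\end{rem}

The assumptions so far give no control away from $x$. If $k$ has unbounded support, distant observations must be prevented from dominating the estimator.

\begin{assumption}\label{assu:tail}
$\displaystyle\sum_{g,j:\,X_{gj}\notin\cN}K\bigl((X_{gj}-x)/h\bigr)(1+|Y_{gj}|)=o_p\bigl(\sqrt{nh^d}\bigr)$.
\end{assumption}

\begin{rem}\label{rem:tail}
Under Assumptions \ref{assu:dgp} and \ref{assu:rates}, Assumption \ref{assu:tail} is automatic in each of the following cases:
\begin{enumerate}
\item[(a)] $k$ has compact support;
\item[(b)] $\E|Y_{gj}|\leq C$ and $\|t\|^{d+2}K(t)\to0$ as $\|t\|\to\infty$, as for the Gaussian kernel;
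\item[(c)] $K$ is any kernel, and $f(u)\{1+|m(u)|+\sigma(u)\}\leq C(1+\|u\|^4)$ on $\R^d$.
\end{enumerate}
Theorem 5 of \citet{shimizu} lists no tail condition. Its proof relies on one implicitly, since it applies dominated convergence over all of $\R^d$, and without one the statement is false. Appendix \ref{app:tail} verifies (a)--(c) and gives a counterexample.
\end{rem}

\begin{thm}\label{thm:nw}\textbf{(Asymptotic normality)}
Under Assumptions \ref{assu:dgp}--\ref{assu:tail},
\[
\sqrt{nh^d}\,\bigl(\mnw(x)-m(x)-h^2\Bnw(x)\bigr)\overset{d}{\longrightarrow}\mathrm{N}\bigl(0,V(x)\bigr),
\]
where
\begin{align*}
\Bnw(x)&=\kappa_2\sum_{i=1}^d\Bigl(\frac12\partial_{ii}m(x)+\frac{\partial_if(x)\,\partial_im(x)}{f(x)}\Bigr),\\
V(x)&=\frac{R_k^d\,\sigma^2(x)}{f(x)}+\frac{\lambda R_k^{\dc}\,(f_2\gamma)\bigl(x^{\ind},x^{\ind};x^{\cls}\bigr)}{f(x)^2}.
\end{align*}
\end{thm}

\section{\textbf{Local linear estimator}}\label{sec:ll}

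The local linear estimator $\mll(x)$ is the intercept $a$ in the solution of
\[
\min_{a\in\R,\,b\in\R^d}\ \sum_{g,j}K\bigl((X_{gj}-x)/h\bigr)\bigl\{Y_{gj}-a-b^\top(X_{gj}-x)/h\bigr\}^2.
\]
As in Theorem 9 of \citet{shimizu}, the kernel now has compact support, so no tail condition is needed.

\begin{thm}\label{thm:ll}\textbf{(Asymptotic normality)}
If Assumptions \ref{assu:dgp}--\ref{assu:rates} hold and $k$ has compact support, then
\[
\sqrt{nh^d}\,\bigl(\mll(x)-m(x)-h^2\Bll(x)\bigr)\overset{d}{\longrightarrow}\mathrm{N}\bigl(0,V(x)\bigr),
\]
where $\Bll(x)=\frac{\kappa_2}{2}\sum_{i=1}^d\partial_{ii}m(x)$.
\end{thm}

\section{\textbf{Conclusion}}\label{sec:conclusion}

When $(\max_gn_g)h^{\di}$ is bounded, the first three moments of a cluster's kernel weight are all $O(n_gh^d)$. Inequality \eqref{eq:idea} turns this fact into Lyapunov's condition. Thus the restriction on cluster sizes that controls the variance already yields normality, with the $2+\delta$ moments customary for independent data. It would be useful to know whether the conditions for uniform convergence can be relaxed in the same way.

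\appendix

\section{\textbf{Proofs for main results}}\label{app:main}

Translating the regressors and the responses preserves the assumptions, so we take $x=0$ and $m(0)=0$. Put $N=nh^d$ and note that $\sqrt N h^2=O(1)$. Define
\[
K_{gj}=K(X_{gj}/h)\,\mathbf{1}\{X_{gj}\in\cN\},\qquad S_g=\sum_jK_{gj},\qquad Z_g=\sum_jK_{gj}Y_{gj}.
\]
If random variables $W_{gj}$ satisfy $\E[W_{gj}^2\mid\bX_g]\leq C$ whenever $K_{gj}>0$, then by Cauchy-Schwarz
\begin{equation}\label{eq:cs}
\E\Bigl[\Bigl(\sum_jK_{gj}W_{gj}\Bigr)^2\Bigm|\bX_g\Bigr]\leq S_g\sum_jK_{gj}\E[W_{gj}^2\mid\bX_g]\leq CS_g^2.
\end{equation}
The following lemmas hold under Assumptions \ref{assu:dgp}--\ref{assu:rates} and are proved in Appendix \ref{app:lemmas}.

\begin{lem}\label{lem:weight}
$\sum_g\E[S_g+S_g^2+S_g^3]=O(N)$.
\end{lem}

\begin{lem}\label{lem:lyap}
$\sum_g\E|Z_g|^\nu=O(N)$, where $\nu=3-2/q>2$.
\end{lem}

We use Lyapunov's theorem in the following form \citep[Theorem 27.3]{billingsley}. For each $n$, let $\xi_1,\dots,\xi_G$ be independent with mean zero. If $\sum_g\E\xi_g^2\to v<\infty$ and $\sum_g\E|\xi_g|^\nu\to0$ for some $\nu>2$, then $\sum_g\xi_g\overset{d}{\to}\mathrm{N}(0,v)$. The case $v=0$ is Chebyshev's inequality.

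\subsection{Proof for Theorem \ref{thm:nw}}

\begin{proof}
Write $B=\Bnw(0)$ and $V=V(0)$.

\textbf{Step 1}: The mean. By Taylor's theorem, $m(u)f(u)=f(0)\nabla m(0)^\top u+\rho(u)$, where $|\rho(u)|\leq C\|u\|^2$ on $\cN$ and
\[
\rho(u)=\tfrac12f(0)\,u^\top\nabla^2m(0)u+\bigl(\nabla m(0)^\top u\bigr)\bigl(\nabla f(0)^\top u\bigr)+o(\|u\|^2).
\]
The linear term integrates to zero because $K$ and $\cN$ are symmetric. Since $\int K(t)tt^\top\mathrm{d}t=\kappa_2I_d$, dominated convergence gives
\begin{equation}\label{eq:mean}
\E[K_{gj}Y_{gj}]=h^d\int_{\cN/h}K(t)\rho(ht)\,\mathrm{d}t=h^{d+2}\{f(0)B+o(1)\}.
\end{equation}

\textbf{Step 2}: The variance. Condition on $\bX_g$, rescale by $h$, and use dominated convergence and $m(0)=0$. This gives
\[
\E[K_{gj}^2Y_{gj}^2]=h^d\int_{\cN/h}K(t)^2\,\{(\sigma^2+m^2)f\}(ht)\,\mathrm{d}t=h^d\{R_k^df(0)\sigma^2(0)+o(1)\}
\]
and, for $j\neq\ell$,
\begin{align*}
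\E[K_{gj}K_{g\ell}Y_{gj}Y_{g\ell}]
&=h^{d+\di}\int_{\cN_2/h}K(t,w)K(t',w)\,f_2(ht,ht';hw)\\
&\qquad\qquad\times\{\gamma(ht,ht';hw)+m(ht,hw)m(ht',hw)\}\,\mathrm{d}t\,\mathrm{d}t'\,\mathrm{d}w\\
&=h^{d+\di}\{R_k^{\dc}(f_2\gamma)(0,0;0)+o(1)\}.
\end{align*}
These integrals do not depend on $g,j,\ell$. In $\sum_g\E Z_g^2$ there are $n$ terms of the first kind and $\sum_gn_g^2-n=nh^{-\di}\{\lambda+o(1)\}$ of the second. By \eqref{eq:mean}, $\sum_g(\E Z_g)^2\leq Ch^{2d+4}\sum_gn_g^2=o(N)$. Hence $N^{-1}\sum_g\Var Z_g\to f(0)^2V$.

\textbf{Step 3}: The limit. Let $\xi_g=(Z_g-\E Z_g)/\sqrt N$. By Lemma \ref{lem:lyap}, $\sum_g\E|\xi_g|^\nu=O(N^{1-\nu/2})\to0$. Step 2 and Lyapunov's theorem then give $\sum_g\xi_g\overset{d}{\to}\mathrm{N}(0,f(0)^2V)$.

Write $\mnw(0)=\widehat\phi/\widehat f$, with numerator and denominator both divided by $N$. By Assumption \ref{assu:tail}, $\widehat\phi$ and $\widehat f$ differ from $N^{-1}\sum_gZ_g$ and $N^{-1}\sum_gS_g$ by $o_p(N^{-1/2})$. The last average has mean $f(0)+o(1)$ and, by Lemma \ref{lem:weight}, variance $O(1/N)$. Thus $\widehat f\overset{p}{\to}f(0)$. By \eqref{eq:mean},
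\[
\sqrt N\bigl(\mnw(0)-h^2B\bigr)=\frac{\sum_g\xi_g+\sqrt Nh^2\bigl\{(f(0)-\widehat f\,)B+o(1)\bigr\}+o_p(1)}{\widehat f}.
\]
Since $\sqrt Nh^2=O(1)$, Slutsky's lemma completes the proof.
\end{proof}

\subsection{Proof for Theorem \ref{thm:ll}}

\begin{proof}
Subtracting $\nabla m(0)^\top X_{gj}$ from every $Y_{gj}$ preserves the assumptions and does not change $\mll(0)$, $\Bll(0)$, or $V(0)$. So assume $\nabla m(0)=0$. Then $\Bnw(0)=\Bll(0)$, and by Theorem \ref{thm:nw} it suffices to show that $\mll(0)=\mnw(0)+o_p(N^{-1/2})$.

Put $T_{gj}=X_{gj}/h$ and $\langle W\rangle=N^{-1}\sum_{g,j}K_{gj}W_{gj}$. For large $n$ we have $K_{gj}=K(T_{gj})$, and the normal equations are
\[
\begin{pmatrix}\langle1\rangle&\langle T\rangle^\top\\ \langle T\rangle&\langle TT^\top\rangle\end{pmatrix}
\begin{pmatrix}\mll(0)\\ \widehat b\end{pmatrix}
=\begin{pmatrix}\langle Y\rangle\\ \langle TY\rangle\end{pmatrix}.
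\]
Whenever $K_{gj}>0$, we have $\|T_{gj}\|\leq C$ and $|m(X_{gj})|\leq Ch^2$. By \eqref{eq:cs} and Lemma \ref{lem:weight}, every entry of the matrix and of the right side therefore has variance $O(1/N)$. The mean of the matrix tends to the invertible matrix $f(0)\operatorname{diag}(1,\kappa_2I_d)$, and the mean of the right side is $O(h^2)=O(N^{-1/2})$. Hence $\widehat b=O_p(N^{-1/2})$ and $\langle T\rangle=o_p(1)$. The first equation now reads
\[
\mll(0)=\mnw(0)-\langle T\rangle^\top\widehat b\big/\langle1\rangle=\mnw(0)+o_p(N^{-1/2}).\qedhere
\]
\end{proof}

\section{\textbf{Proofs for technical lemmas}}\label{app:lemmas}

\subsection{Proof for Lemma \ref{lem:weight}}

\begin{proof}
For $s\leq3$ and distinct $j_1,\dots,j_s$, the density $f_s$ is bounded on $\cN_s$, so
\[
\E[K_{gj_1}\cdots K_{gj_s}]\leq Ch^{s\di+\dc}\Bigl(\int k(u)^s\,\mathrm{d}u\Bigr)^{\dc}\leq Ch^{d+(s-1)\di}.
\]
Expand the powers of $S_g$ and bound repeated factors by $\sup K$. At most $Cn_g^s$ terms have exactly $s$ distinct indices. Therefore
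\[
\E[S_g+S_g^2+S_g^3]\leq Cn_gh^d\sum_{s=1}^3(n_gh^{\di})^{s-1}\leq Cn_gh^d.
\]
Sum over $g$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:lyap}}

\begin{proof}
Let $U_g=\sum_jK_{gj}|Y_{gj}|^q$. H\"older's inequality gives $|Z_g|\leq S_g^{1-1/q}U_g^{1/q}$. Multiplying by $|Z_g|^{2-2/q}$, we obtain \eqref{eq:idea}:
\[
|Z_g|^\nu\leq(S_gZ_g^2)^{1-1/q}\,U_g^{1/q}\leq S_gZ_g^2+U_g.
\]
Since $m$ and $\sigma^2$ are bounded on $\cN$ and $S_g$ is a function of $\bX_g$, \eqref{eq:cs} gives $\E[S_gZ_g^2]\leq C\,\E S_g^3$. Conditioning the $j$th term of $U_g$ on $X_{gj}$ alone, Assumption \ref{assu:local}(iii) gives $\E U_g\leq C\,\E S_g$. Sum over $g$ and apply Lemma \ref{lem:weight}.
\end{proof}

\section{\textbf{Technical discussion}}\label{app:discussion}

This appendix concerns only the scope of the assumptions. The proofs above do not depend on it.

\subsection{The omitted rate conditions}

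For some $r\geq2$, \citet{shimizu} assumes Assumption \ref{assu:local}(iii) with $q=2r$, together with
\begin{equation}\label{eq:old}
\frac{\sum_gn_g^r}{n^{r/4}}=O(1),\qquad\frac{1}{n^{r/2}h^{dr-d}}=O(1),\qquad\max_g\frac{n_g^4}{n}\to0.
\end{equation}
These conditions compensate for measuring a cluster by its size. Indeed, Minkowski's inequality gives $\E|Z_g|^{2r}\leq Cn_g^{2r}h^d$, so under \eqref{eq:old}
\[
\frac{1}{N^r}\sum_g\E|Z_g|^{2r}\leq C\,\frac{\sum_gn_g^r}{n^{r/4}}\cdot\frac{1}{n^{r/2}h^{dr-d}}\cdot\Bigl(\max_g\frac{n_g^4}{n}\Bigr)^{r/4}\to0.
\]
A reader who keeps the original assumptions may use this line in place of Lemma \ref{lem:lyap}.

Keeping them has a cost, however. Since $\sum_gn_g^r\geq n$, the first condition in \eqref{eq:old} forces $r\geq4$, that is, eight moments. If $\lambda>0$, Jensen's inequality and $nh^{d+4}=O(1)$ give, for some $c>0$ and large $n$,
\[
\frac1n\sum_gn_g^r\geq\Bigl(\frac1n\sum_gn_g^2\Bigr)^{r-1}\geq c\,n^{(r-1)\di/(d+4)}.
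\]
The same condition then requires $1+(r-1)\di/(d+4)\leq r/4$. For $d=1$ this means $r\geq16$, or thirty-two moments. For $d=\di\geq2$ it is impossible. Assumption \ref{assu:rates} allows $\lambda>0$ in every dimension: take $h=n^{-1/(d+4)}$ and cluster sizes $n_g\sim h^{-\di}$.

\subsection{The tail condition}\label{app:tail}

We first verify Remark \ref{rem:tail}. In case (a), the sum in Assumption \ref{assu:tail} vanishes for large $n$. In case (b), $K((u-x)/h)=o(h^{d+2})$ uniformly over $u\notin\cN$, so the sum has expectation $o(nh^{d+2})=o(\sqrt N)$. In case (c), $1+\|u\|^4\leq C\|u-x\|^4$ outside $\cN$, so the expectation is at most $Cnh^{d+4}\int K(t)\|t\|^4\,\mathrm{d}t=O(1)$. Markov's inequality finishes the last two cases.

To see that Assumption \ref{assu:tail} cannot simply be deleted, take $d=\di=8$, $n_g=1$, $x=0$, $h=n^{-1/12}$, and $k(u)\propto(1+u^2)^{-3}$. With probability $1/2$, an observation is \emph{near}, and $X$ is uniform on $[-1,1]^8$. Otherwise it is \emph{far}, and $X=(2+\eta_1,\eta_2^7,\dots,\eta_8^7)$ with independent $\eta_i$ uniform on $[0,1]$. Let $m(u)=\mathbf{1}\{u^{(1)}\geq2\}$, and let $e=\pm1/4$ with equal probabilities, independently of $X$.

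All variables are bounded, and $f$, $m$, and $\sigma^2$ are constant near $0$. Clusters are singletons, so we may take product joint densities and $\gamma=0$. Assumptions 1--5 of \citet{shimizu} hold with $\lambda=0$ and $r=4$, because $\sum_gn_g^4=n$ and $n^2h^{24}=nh^{12}=1$.

The near observations have total kernel weight $O_p(nh^8)$. With probability $h/2$, an observation is far and has its last seven coordinates in $[0,h]$. Its weight is then at least $k(3/h)k(1)^7\geq ch^6$ for some $c>0$. Since $nh\to\infty$, the far observations have total weight at least $cnh^7/4$ with probability tending to one, and their share of the weight tends to one in probability. Each of them has $Y\geq3/4$. Therefore $\mathbb{P}(\mnw(0)\geq1/2)\to1$, although $m(0)=0$.

\begin{thebibliography}{9}

\bibitem[Billingsley(1995)]{billingsley}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley.

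\bibitem[Djogbenou et~al.(2019)]{djogbenou}
Djogbenou, A.~A., MacKinnon, J.~G. and Nielsen, M.~{\O}. (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \emph{Journal of Econometrics}, 212, 393--412.

\bibitem[Fan and Gijbels(1996)]{fangijbels}
Fan, J. and Gijbels, I. (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman \& Hall.

\bibitem[Hansen and Lee(2019)]{hansenlee}
Hansen, B.~E. and Lee, S. (2019). Asymptotic theory for clustered samples. \emph{Journal of Econometrics}, 210, 268--290.

\bibitem[Noack et~al.(2026)]{noack}
Noack, C., Olma, T. and Rothe, C. (2026). Inference in regression discontinuity designs with clustered data. arXiv:2603.18870.

\bibitem[Ruppert and Wand(1994)]{ruppertwand}
Ruppert, D. and Wand, M.~P. (1994). Multivariate locally weighted least squares regression. \emph{Annals of Statistics}, 22, 1346--1370.

\bibitem[Shimizu(2024)]{shimizu}
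Shimizu, Y. (2024). Nonparametric regression under cluster sampling. arXiv:2403.04766. Numbering follows the version of December 31, 2024.

\bibitem[Zhang and Wang(2016)]{zhangwang}
Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Annals of Statistics}, 44, 2281--2321.

\end{thebibliography}

\end{document}
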